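# Sharp Lower Bounds on the Error Gain of Underactuated Robots with Few Actuators Assigned to Balance

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The partial external and internal convertible (PEIC) control of Han and Yi assigns $m$ actuated joints to balance $m$ passive joints and leaves the other actuated joints free to track. We determine the cost of assigning only $k$. The cost is the worst-case gain from a small model error in the passive equations to the peak position and velocity error. We assume that the passive dynamics, linearized along a feasible motion, is uniformly bounded and has $m$ uniformly unstable modes with total rate $\Lambda$. If its coefficients have $r$ bounded derivatives, every controller has gain at least of order $(m/k)^{r+3/2}$. If they are bounded and analytic in a strip of half-width $h$, the gain is at least of order $e^L/(1+L)$, where $L=\sqrt{2\pi h\Lambda/k}$. Whenever $m/k$ is an even integer, we construct Lagrangian robots and causal controllers that attain the first bound up to a constant and the second up to a power of $1+L$. At rest the gain is at least exponential in $m/k$. The constructions avoid this by moving the kernel of the inertial coupling.*

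## 1 Introduction

The actuated joints of a balance robot have two jobs. They must follow a reference, and they must move so that the unstable passive joints do not fall. The external and internal convertible (EIC) design of Getz [2] gives both jobs to the same joints. Han and Yi [1] separate the jobs for robots with $n\ge m$ actuators and $m$ passive joints. Their partial EIC (PEIC) control assigns $m$ actuated joints to balance and shields the other $n-m$ from errors in the passive dynamics. The dynamics is learned by a Gaussian process (GP), with a nominal coupling matrix whose kernel is required to be non-constant. In their experiment, the shielded joint tracks almost perfectly. This raises the question of whether more joints can be shielded, and at what cost.

Earlier work answers parts of this question. Unstable zero dynamics limits tracking accuracy [3], and its effect in a linear plant can often be moved to selected outputs at some cost [4]. For time-invariant systems with a suitably confined spectrum, the smallest Gramian eigenvalue is exponentially small in the number of modes per input [5–8]. These results concern a robot at rest. Along a motion the coupling varies in time, and time variation can reduce control energy greatly [9]. To our knowledge, the largest possible reduction under a given smoothness bound has not been determined.

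This paper determines it for balance robots whose linearized passive dynamics is uniformly bounded and has $m$ uniformly unstable modes. With $k$ joints assigned to balance, the small-signal gain from model error to tracking error is at least root-exponential in $m/k$ for analytic coefficients. It is at least of order $(m/k)^{r+3/2}$ for coefficients with $r$ bounded derivatives. The bounds allow unlimited torque and advance knowledge of the model error. In particular, a gain that stays bounded as $m$ grows requires $k\ge cm$, so the count $k=m$ in [1] can be improved by at most a constant factor.

The main contribution is the pair of time-varying lower bounds, together with robots that show the constant $2\pi$ and the exponent $r+3/2$ to be optimal. Compared with [1], the bounds cover every controller and every choice of assigned joints. Compared with [5–8], they do not need time invariance, and the examples show that the exponential law fails without it. The analytic bound comes from an inequality that limits the total instability by the capacity of $k$ Gaussian channels. Such inequalities are known for feedback over noisy channels [10]. Our problem has no channel, and the capacity is set by the smoothness of the coefficients.

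Section 2 defines the error gain. Section 3 gives the lower bounds, and Section 4 constructs the robots that attain them. Section 5 discusses consequences and limitations, and Section 6 concludes. The proofs are in Appendix A.

## 2 Robot Dynamics and Problem Statement

### 2.1 Robot Dynamics and Actuator Assignment

Let $q=(q_a,q_u)$, with actuated coordinates $q_a\in\mathbb R^n$ and passive coordinates $q_u\in\mathbb R^m$. The dynamics is

$$
\begin{aligned}
D_{aa}\ddot q_a+D_{au}\ddot q_u+H_a&=u,\\
D_{ua}\ddot q_a+D_{uu}\ddot q_u+H_u&=\Delta(t).
\end{aligned}\tag{1}
$$

The inertia matrix $D(q)$ is smooth, symmetric and positive definite, and $H(q,\dot q)$ is smooth. The signal $\Delta$ is the model error in the passive equations. The analysis in [1] uses only a norm bound on the GP error, and we likewise let $\Delta$ be any bounded continuous signal. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

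Fix a smooth *nominal motion* $q^*(t)$, $t\in\mathbb R$, that solves the passive equation with $\Delta=0$. We assume that $\dot q^*$ is bounded. We also assume that $D$, $D_{uu}^{-1}$, $H_u$ and their derivatives up to order three are bounded in a tube of constant radius around $(q^*,\dot q^*)$. The tracking error is $e=(q-q^*,\dot q-\dot q^*)$.

Let $J$ be a set of $k\ge1$ actuated joints, and put $e_J=q_J-q_J^*$. A solution of (1) is *admissible* if $\dot q$ is locally absolutely continuous and every actuated joint outside $J$ follows its nominal motion exactly. The PEIC design is of this type, with $k=m$, when the actuated model is exact and the initial error is zero.

The *error gain* $\Gamma_J$ is the infimum of all $\Gamma$ with the following property. For every $t_0$ and all sufficiently small $\delta>0$, each $\Delta$ with $\sup|\Delta|\le\delta$ has an admissible solution with

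$$
e(t_0)=0,\qquad \sup_{t\ge t_0}|e(t)|\le\Gamma\delta. \tag{2}
$$

We set $\Gamma_J=\infty$ if there is no such $\Gamma$. The input may depend on all of $\Delta$, so a lower bound on $\Gamma_J$ applies to every controller that shields the joints outside $J$.

### 2.2 Error Dynamics along the Nominal Motion

The momentum $p=D_{ua}\dot q_a+D_{uu}\dot q_u$ removes the accelerations from the passive equation, as in the theory of moving constraints [11]:

$$
\dot q_u=D_{uu}^{-1}(p-D_{ua}\dot q_a),\qquad
\dot p=\dot D_{ua}\dot q_a+\dot D_{uu}\dot q_u-H_u+\Delta .
$$

Regard the right-hand side as a function of $(q_u,p,q_a,\dot q_a)$. Let $A$, $B_0$ and $B_1$ be its derivatives with respect to $(q_u,p)$, $q_J$ and $\dot q_J$ along the nominal motion. Put

$$
x=(q_u-q_u^*,\,p-p^*)-B_1e_J,\qquad B=AB_1+B_0-\dot B_1 .
$$

By Taylor's theorem, there are constants $\varepsilon_0,K_2>0$, depending on the robot and its motion, such that admissible solutions with $|e|\le\varepsilon_0$ have bounded $x$ and satisfy

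$$
\dot x=A(t)x+B(t)e_J+(0,\Delta)+o,\qquad |o|\le K_2|e|^2. \tag{3}
$$

Thus the position error of the assigned joints is the input available for balance.

We impose two conditions, with constants $K\ge1$ and $\lambda>0$.

- $\mathcal A_1$: The norms $\|A(t)\|$, $\|B(t)\|$ and $\|D_{uu}(q^*(t))\|$ are at most $K$ for all $t$.
- $\mathcal A_2$: The adjoint equation $\dot\psi=-A^T\psi$ has an $m$-dimensional space $\mathcal U$ of solutions with $|\psi(t)|\le Ke^{-\lambda(t-\tau)}|\psi(\tau)|$ for all $t\ge\tau$.

Condition $\mathcal A_2$ says that the robot has $m$ ways to fall, each at rate at least $\lambda$. Let the columns of $\Psi(t)$ form a basis of $\mathcal U$, orthonormal at $t=0$. The *total falling rate* is

$$
\Lambda=\limsup_{T\to\infty}\,-\frac1{2T}\log\det\big(\Psi(T)^T\Psi(T)\big)\ \ge\ m\lambda. \tag{4}
$$

For constant $A$, it is the sum of the real parts of the corresponding $m$ eigenvalues.

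We distinguish three classes of coefficients.

- *Time-invariant:* $A$ and $B$ are constant, as they are for a robot at rest.
- *$h$-analytic:* $A$ and $B$ extend holomorphically to $|\operatorname{Im}t|<h$ with norms at most $K$.
- *$r$-smooth*, for an integer $r\ge0$: the derivatives of $A$ and $B$ up to order $r$ have norms at most $K$.

Throughout, $c$ and $C$ are positive constants that depend only on $K$, $\lambda$, and $h$ or $r$. They never depend on $n$, $m$ or $k$.

*Problem Statement:* In each class, find how fast $\Gamma_J$ must grow with $m/k$.

## 3 Lower Bounds on the Error Gain

### 3.1 Effect of a Weakly Actuated Mode

For $\psi\in\mathcal U$ with $|\psi(t_0)|=1$, define

$$
g=B^T\psi,\qquad G(t)=\int_t^\infty g,\qquad
I_\psi=\min\Big\{\int_{t_0}^\infty|g|,\ \int_{t_0}^\infty|G|\Big\}.
$$

The two integrals measure how strongly a bounded position error and a bounded velocity error can act on this mode. The next lemma is proved in Appendix A.1.

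**Lemma 1.** *Assume $\mathcal A_1$ and $\mathcal A_2$. For every such $\psi$ and every $\delta>0$, there is a model error with $\sup|\Delta|\le\delta$ for which every admissible solution with $e(t_0)=0$ and $\sup|e|\le\varepsilon\le\varepsilon_0$ satisfies*

$$
c\,\delta\le I_\psi\,\varepsilon+K_2\varepsilon^2. \tag{5}
$$

*In particular, $\Gamma_J\ge c/I_\psi$.*

It remains to show that some mode is weakly actuated when $k$ is small.

### 3.2 A Capacity Inequality

We use a deterministic form of the Yovits–Jackson formula for the causal filtering error [12]. A proof is included in Appendix A.2. Here $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$.

**Lemma 2.** *Let $S:\mathbb R\to(0,\infty)$ be bounded and integrable. Every continuous $f\in L^2(\mathbb R)$ satisfies*

$$
|f(0)|^2\le\Big(\frac1{2\pi}\int_{\mathbb R}\log(1+S)\,d\omega\Big)
\Big(\int_0^\infty|f|^2dt+\frac1{2\pi}\int_{\mathbb R}\frac{|\hat f|^2}{S}\,d\omega\Big).
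$$

The smallest Gramian eigenvalue of the falling modes, over all starting times, is

$$
\mu=\inf\Big\{\int_t^\infty|B^T\psi|^2:\ t\in\mathbb R,\ \psi\in\mathcal U,\ |\psi(t)|=1\Big\}.
$$

The determinant of the Gramian of $B^T\Psi$ on $[t,\infty)$ must decay at rate at least $2\Lambda$. Lemma 2 limits how fast it can decay. Comparing the two rates gives the following result, proved in Appendix A.3.

**Lemma 3.** *Assume $\mathcal A_1$, $\mathcal A_2$ and $h$-analytic coefficients. If $\mu>0$, then for every $\eta>0$,*

$$
\Lambda\le(1+\eta)\,\frac{k}{4\pi}\int_{\mathbb R}\log\Big(1+\frac{Ce^{-2h|\omega|}}{\eta\mu}\Big)d\omega. \tag{6}
$$

*Consequently, $\mu\le C(1+L)e^{-2L}$, where*

$$
L=\sqrt{2\pi h\Lambda/k}. \tag{7}
$$

Apart from the factor $1+\eta$, the right-hand side of (6) is Shannon's rate formula for $k$ Gaussian channels. The control energy $1/\mu$ plays the role of the signal-to-noise ratio. Both the usable bandwidth and the rate per unit bandwidth grow like $\log(1/\mu)$, which explains the square root in (7).

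### 3.3 Lower Bound Results

The lower bounds are collected in the following theorem, proved in Appendix A.4.

**Theorem 1.** *Let the robot (1), its nominal motion and a set $J$ of $k$ actuated joints satisfy $\mathcal A_1$ and $\mathcal A_2$.*

*(a) For time-invariant coefficients, $\Gamma_J\ge c\,e^{cm/k}$.*

*(b) For $h$-analytic coefficients, $\Gamma_J\ge c\,e^{L}/(1+L)$, where $L\ge\sqrt{2\pi h\lambda m/k}$ is given by (7).*

*(c) For $r$-smooth coefficients, $\Gamma_J\ge c\,(m/k)^{r+3/2}$.*

Part (a) is a version of the known time-invariant phenomenon [5–8] and is included for comparison. Part (c) with $r=0$ needs nothing beyond $\mathcal A_1$ and $\mathcal A_2$.

## 4 Robots That Attain the Bounds

### 4.1 Pendulums on a Common Linkage

Consider $m$ linear inverted pendulums. The actuated coordinates are $q_a=(\theta,s,b)\in\mathbb R\times\mathbb R^k\times\mathbb R^m$. The slides $b$ move the pivots individually. The joints $s$ move them through a linkage whose $m\times k$ transmission matrix $W(\theta)$ depends on the shaft angle $\theta$. The positions of the masses and the Lagrangian are

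$$
y=q_u+b+W(\theta)s,\qquad
\mathcal L=\tfrac12|\dot q_a|^2+\tfrac12|\dot y|^2+\tfrac12\lambda^2|q_u|^2. \tag{8}
$$

Here $D_{uu}=I$ and $D_{ua}=[\,W'(\theta)s\ \ W(\theta)\ \ I\,]$. Thus $n>m$ and $\operatorname{rank}D_{ua}=m$ everywhere, as in [1].

The nominal motion is $\theta^*=t$, with all other coordinates zero. Along it, $\ker D_{ua}$ is constant if and only if $W$ is constant. We assign the joints $s$ to balance. Admissible solutions then satisfy exactly

$$
\ddot y=\lambda^2\big(y-W(t)s\big)+\Delta. \tag{9}
$$

In (3) we have

$$
x=(y,\dot y),\qquad
A=\begin{bmatrix}0&I\\ \lambda^2I&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\-\lambda^2W\end{bmatrix}.
$$

The space $\mathcal U$ consists of the functions $e^{-\lambda t}(\lambda a,a)$, $a\in\mathbb R^m$, so $\Lambda=m\lambda$. If $\|W\|\le1$, then $\mathcal A_1$ and $\mathcal A_2$ hold with $K=\max\{1,\lambda^2\}$.

### 4.2 Feedback Control Design

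The falling coordinate $z=\dot y+\lambda y$ obeys

$$
\dot z=\lambda z-\lambda^2Ws+\Delta. \tag{10}
$$

Let $M\ge1$ and $0<\beta\le\lambda$. An *$(M,\beta)$-maneuver* for $d\in\mathbb R^m$ at time $\tau$ is a smooth function $\sigma:[\tau,\infty)\to\mathbb R^k$ with $\sigma(\tau)=\dot\sigma(\tau)=0$ and

$$
\lambda^2\int_\tau^\infty e^{-\lambda(t-\tau)}W\sigma\,dt=d,\qquad
\max\{|\sigma|,|\dot\sigma|,|\dot W\sigma|\}\le Me^{-\beta(t-\tau)}|d|. \tag{11}
$$

Its planned response is

$$
\zeta(t)=\lambda^2\int_t^\infty e^{-\lambda(t'-t)}W(t')\sigma(t')\,dt'.
$$

This solves (10) with $s=\sigma$, $\Delta=0$ and $\zeta(\tau)=d$.

At each time $\tau_i=t_0+i$, $i\ge0$, the controller compares $z$ with the responses already planned. It starts a maneuver $\sigma_i$ for the difference $d_i$ and adds it to the earlier maneuvers:

$$
d_i=z(\tau_i)-\sum_{j<i}\zeta_j(\tau_i),\qquad s(t)=\sum_{\tau_i\le t}\sigma_i(t). \tag{12}
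$$

This follows the disturbance-reconstruction idea of system level synthesis [13]. The input is $u=D_{aa}(0,\ddot s,0)+D_{au}\ddot q_u+H_a$. It is causal and, like the inputs in [1], uses the present value of $\ddot q_u$. The following lemma is proved in Appendix A.5.

**Lemma 4.** *Suppose that $\|W\|\le1$ and that $(M,\beta)$-maneuvers exist for all $d$ and $\tau$. Then the control (12) satisfies (2) for every $\delta>0$, with $\Gamma\le CM/\beta$.*

### 4.3 Sharpness Results

Suitable linkages attain the lower bounds. They are constructed in Appendix A.6.

**Theorem 2.** *Let $\lambda>0$ and $K\ge\max\{1,\lambda^2\}$, and let $m/k$ be a positive even integer. In each case below, there is a smooth robot (8) that satisfies $\mathcal A_1$ and $\mathcal A_2$ and for which the causal control (12) satisfies (2) for every $\delta>0$.*

*(a) For each $h>0$, the coefficients can be chosen $h$-analytic, with*

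$$
\Gamma\le C(1+L)^Ce^L,\qquad L=\sqrt{2\pi h\lambda m/k}.
$$

*(b) For each integer $r\ge0$, the coefficients can be chosen $r$-smooth, with*

$$
\Gamma\le C(m/k)^{r+3/2}.
$$

For these parameters, Theorems 1 and 2 give the least gain over all robots, motions and assignments in each class. As $m/k\to\infty$,

$$
\log\inf_{h\text{-analytic}}\Gamma_J=\sqrt{2\pi h\lambda\,m/k}+O\big(\log(m/k)\big),\qquad
\inf_{r\text{-smooth}}\Gamma_J=\Theta\big((m/k)^{r+3/2}\big).
$$

## 5 Discussion

Table 1 restates Theorem 1 as a requirement on the number of assigned joints.

**Table 1.** Joints that must be assigned to balance to reach a large gain $\Gamma$, under $\mathcal A_1$ and $\mathcal A_2$.

| Coefficients | Necessary condition |
|---|---|
| Time-invariant | $k\ge c\,m/\log\Gamma$ |
| $h$-analytic | $k\ge(2\pi-o(1))\,h\Lambda/\log^2\Gamma$ |
| $r$-smooth | $k\ge c\,m\,\Gamma^{-2/(2r+3)}$ |

The robots (8) show the value of both the PEIC count and a non-constant kernel. If the $m$ slides $b$ are assigned to balance, then (9) holds with $W=I$ and $b$ in place of $s$. A fixed bump function gives maneuvers with $M\le C$ and $\beta=\lambda$, so the gain is bounded independently of $m$. If the $k<m$ joints $s$ are assigned and the shaft is at rest, some mode has $g\equiv0$ and the gain is infinite. Turning the shaft moves the kernel and lowers the gain to the values in Theorem 2.

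Theorem 1 does not require $n\ge m$. With $J$ equal to the set of all actuated joints, it applies to every controller of a highly underactuated robot that satisfies $\mathcal A_1$ and $\mathcal A_2$, with $k=n$. It therefore limits the extension proposed at the end of [1].

The results have three limitations. First, they describe growth in $m/k$ and give no numerical estimate for the platforms with $m=1$ in [1]. Second, sharpness is over a class of robots and for worst-case model errors. A given robot may have a larger gain, and a given GP error may be less harmful. Third, $\Gamma_J$ is a small-signal gain. If $\Phi$ is one of the lower bounds in Theorem 1, then at finite amplitude (5) gives a worst-case peak error of at least $\min\{\varepsilon_0,\ c\Phi\delta,\ c\sqrt{\delta/K_2}\}$.

## 6 Conclusion

We studied how many actuators can be released from the balance task in a PEIC-type design. For a uniformly bounded linearization with $m$ uniformly unstable modes, a bounded error gain requires a number of assigned joints proportional to $m$. With fewer joints, the gain is at least exponential in $m/k$ at rest. Motion can reduce it to root-exponential for analytic coefficients and to polynomial for finitely smooth ones, and we found the sharp rate in both cases. Whether a standard serial chain can approach these rates remains open.

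## Appendix A: Proofs

### A.1 Proof of Lemma 1

Write $\psi=(\psi_q,\psi_p)$, and let $\|\cdot\|_2$ be the norm of $L^2(t_0,\infty)$. We first show that $\|\psi_p\|_2\ge c$.

Since $e^{-K(t-t_0)}\le|\psi(t)|\le Ke^{-\lambda(t-t_0)}$, we have $c\le\|\psi\|_2\le C$. The upper right block of $A$ is $D_{uu}^{-1}$. With $A_{22}$ denoting the lower right block,

$$
\frac d{dt}(\psi_q^T\psi_p)=\dot\psi_q^T\psi_p-\psi_q^TD_{uu}^{-1}\psi_q-\psi_q^TA_{22}^T\psi_p .
$$

Integration gives

$$
K^{-1}\|\psi_q\|_2^2\le|\psi_p(t_0)|+2K\|\psi\|_2\|\psi_p\|_2.
$$

Moreover, $|\psi_p(t_0)|^2=-2\int\psi_p^T\dot\psi_p\le2K\|\psi\|_2\|\psi_p\|_2$. Hence

$$
c\le\|\psi\|_2^2\le\|\psi_p\|_2^2+C\|\psi_p\|_2+C\|\psi_p\|_2^{1/2},
$$

which proves the claim.

Now take $\Delta=\delta\psi_p/K$. The function $\psi^Tx$ vanishes at $t_0$, and it tends to zero because $x$ is bounded. Integrating its derivative by (3) gives

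$$
0=\int_{t_0}^\infty g^Te_J+\frac\delta K\|\psi_p\|_2^2+\int_{t_0}^\infty\psi^To .
$$

Since $e_J(t_0)=0$, the first integral also equals $\int_{t_0}^\infty G^T\dot e_J$. Its absolute value is therefore at most $I_\psi\varepsilon$. The last integral is at most $KK_2\varepsilon^2/\lambda$ in absolute value. This proves (5). For the final assertion, take $\varepsilon=\Gamma\delta$ and let $\delta\to0$. ∎

### A.2 Proof of Lemma 2

We may assume that the right-hand side is finite. Then $\hat f\in L^1$ by the Cauchy–Schwarz inequality.

The function $\log(1+S)$ lies in $L^1\cap L^2$. Hence there is $\ell$ in the Hardy space $H^2$ of the right half-plane with $\operatorname{Re}\ell(i\omega)=\frac12\log(1+S(\omega))$. Its real part is a Poisson integral and is nonnegative. Put $F=1-e^{-\ell}$. Then $|F|\le|\ell|$ and $|F-\ell|\le|\ell|^2/2$.

Thus $F\in H^2$ is the Laplace transform of some $\varphi\in L^2(0,\infty)$. Also $F-\ell\in H^1$, so its integral over the imaginary axis is zero. It follows that

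$$
\int2\operatorname{Re}F\,d\omega=\int\log(1+S)\,d\omega .
$$

Fourier inversion and Parseval's identity give

$$
f(0)=\int_0^\infty f\bar\varphi\,dt+\frac1{2\pi}\int\hat f\,\overline{e^{-\ell}}\,d\omega .
$$

By Cauchy–Schwarz, $|f(0)|^2$ is at most the second factor in the lemma times

$$
\frac1{2\pi}\int\big(|F|^2+S|e^{-\ell}|^2\big)\,d\omega.
$$

Since $|e^{-\ell}|^2=1/(1+S)$ on the axis, this integrand equals $2\operatorname{Re}F$. ∎

### A.3 Proof of Lemma 3

*Pointwise estimate.* Fix $t$ and $\psi\in\mathcal U$ with $|\psi(t)|=1$. Let $g_i$ be a component of $g=B^T\psi$, and put $f(\tau)=e^{-\tau^2}g_i(t+\tau)$.

The solution $\psi$ extends holomorphically to the strip, and Gronwall's inequality along segments gives $|\psi(t+\tau)|\le e^{K|\tau|}$ there. Therefore $f$ has Gaussian decay, with $L^2$ norm at most $C$ on every horizontal line in the strip. Shifting the contour and using Plancherel's theorem yields

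$$
\frac1{2\pi}\int|\hat f|^2e^{2h|\omega|}d\omega\le C_1 ,
$$

where $C_1$ depends only on $K$ and $h$.

Apply Lemma 2 with $S=R^2e^{-2h|\omega|}$ and $R^2=C_1/(\eta\mu)$. The weighted integral in that lemma is at most $\eta\mu\le\eta\int_t^\infty|g|^2$. Thus

$$
g_i(t)^2\le\gamma\int_t^\infty|g|^2,\qquad
\gamma=\frac{1+\eta}{2\pi}\int\log(1+S)\,d\omega. \tag{13}
$$

By homogeneity, (13) holds for all $\psi\in\mathcal U$ and all $t$.

*Determinant estimate.* Put $X(t)=\int_t^\infty\Psi^TBB^T\Psi$. Then

$$
\mu\Psi(t)^T\Psi(t)\preceq X(t)\preceq C\Psi(t)^T\Psi(t).
$$

With $B^{(i)}$ denoting the $i$th column of $B$, inequality (13) gives

$$
-\frac d{dt}\log\det X
=\sum_{i=1}^kB^{(i)T}\Psi X^{-1}\Psi^TB^{(i)}
=\sum_{i=1}^k\max_{a\ne0}\frac{(B^{(i)T}\Psi a)^2}{a^TXa}\le k\gamma .
$$

Integration over $[0,T]$ gives

$$
-\log\det\big(\Psi(T)^T\Psi(T)\big)\le k\gamma T+m\log C-\log\det X(0).
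$$

By (4), $2\Lambda\le k\gamma$, which is (6).

*Bound on $\mu$.* The bound is immediate if $\mu=0$. It is also immediate if $L\le2$, because $\mu\le C$. Otherwise take $\eta=1/L$. The identity $\log(1+e^v)=v_++\log(1+e^{-|v|})$ implies

$$
\int_{\mathbb R}\log(1+R^2e^{-2h|\omega|})\,d\omega\le\frac{2\log_+^2R+\pi^2/6}{h}.
$$

Hence (6) gives $L^2\le(1+1/L)(\log_+^2R+1)$. It follows that

$$
(\log_+R+1)^2\ge\frac{L^3}{L+1}\ge(L-1)^2.
$$

Thus $R\ge e^{L-2}$ and $\mu=C_1L/R^2\le CLe^{-2L}$. ∎

### A.4 Proof of Theorem 1

In each case we find a mode with small $I_\psi$ and apply Lemma 1.

*Time-invariant coefficients.* Let $\nu=\lceil m/k\rceil-1$. If $\nu=0$, the bound $I_\psi\le C$ suffices. Otherwise, since $k\nu<m$, some $\psi\in\mathcal U$ with $|\psi(0)|=1$ has $g^{(j)}(0)=0$ for all $j<\nu$.

For $t\ge0$ we have $|g^{(\nu)}(t)|\le K^{\nu+2}$. Therefore

$$
|g(t)|\le K^2(Kt)^\nu/\nu!\le K^2e^{-\nu}\qquad\text{for }0\le t\le T=\nu/(e^2K).
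$$

For $t>T$, use $|g(t)|\le K^2e^{-\lambda t}$. Together these give $I_\psi\le Ce^{-c\nu}$.

*Analytic coefficients.* By Lemma 3, there are $t_0$ and $\psi$ with $|\psi(t_0)|=1$ and $\int_{t_0}^\infty|g|^2\le C(1+L)e^{-2L}$. With $T=(1+L)/\lambda$,

$$
I_\psi\le\sqrt T\Big(\int_{t_0}^\infty|g|^2\Big)^{1/2}+\frac{K^2}\lambda e^{-\lambda T}\le C(1+L)e^{-L}.
$$

*Smooth coefficients.* We use piecewise polynomial approximation, as in Weyl's eigenvalue bounds for smooth kernels [14]. Let $\mathcal G(t)=\int_t^\infty B^T\Psi$, a $k\times m$ matrix. Differentiating and using the adjoint equation gives $\|\mathcal G^{(j)}(t)\|\le Ce^{-\lambda t}$ for $t\ge0$ and $j\le r+1$.

For a real $\nu>0$ and integers $i\ge0$, put $n_i=\lfloor\nu e^{-\lambda i/(2r+2)}\rfloor$. Define $P$ on $[i,i+1)$ as follows.

- If $n_i\ge1$, divide the interval into $n_i$ equal pieces. On each piece, let $P$ be the Taylor polynomial of $\mathcal G$ of degree $r$ at the left endpoint. The error is at most $Ce^{-\lambda i}n_i^{-r-1}$, and $n_i\ge\frac12\nu e^{-\lambda i/(2r+2)}$.
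- If $n_i=0$, let $P=0$. The error is at most $Ce^{-\lambda i}$, and $e^{-\lambda i/2}<\nu^{-r-1}$.

In both cases,

$$
\|\mathcal G(t)-P(t)\|\le C\nu^{-r-1}e^{-\lambda t/2}.
$$

There are at most $C_2\nu$ pieces, where $C_2=\sum_{i\ge0}e^{-\lambda i/(2r+2)}$. The condition $P(t)a\equiv0$ imposes at most $(r+1)k$ linear equations on $a\in\mathbb R^m$ per piece. Choose $\nu=m/(2C_2(r+1)k)$. The solution space then has dimension $d\ge m/2$.

Let $a_1,\dots,a_d$ be an orthonormal basis of this space. Since $\mathcal G-P$ has $k$ rows,

$$
\frac1d\sum_{l=1}^d|\mathcal G(t)a_l|\le\frac{\|\mathcal G(t)-P(t)\|_F}{\sqrt d}\le\sqrt{\frac kd}\,\|\mathcal G(t)-P(t)\|,
$$

where $\|\cdot\|_F$ is the Frobenius norm. Integration over $t\ge0$ shows that some $\psi=\Psi a_l$ has $I_\psi\le C(k/m)^{r+3/2}$. ∎

### A.5 Proof of Lemma 4

On $[\tau_i,\tau_{i+1}]$, the difference $\xi=z-\sum_{j\le i}\zeta_j$ starts at zero and satisfies $\dot\xi=\lambda\xi+\Delta$. Hence $|\xi|\le e^\lambda\delta$. Its final value is $d_{i+1}$, and $d_0=0$, so $|d_i|\le e^\lambda\delta$ for all $i$.

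By (11), $|\zeta_i(t)|\le\lambda Me^{-\beta(t-\tau_i)}|d_i|$. Summing the geometric series bounds each of $|z|$, $|s|$, $|\dot s|$ and $|\dot Ws|$ by $CM\delta/\beta$.

The remaining coordinate $\tilde z=\dot y-\lambda y$ starts at zero and obeys

$$
\dot{\tilde z}=-\lambda\tilde z-\lambda^2Ws+\Delta.
$$

It therefore satisfies a bound of the same form. So do $y$, $\dot y$, $q_u=y-Ws$ and $\dot q_u=\dot y-W\dot s-\dot Ws$. Finally, each maneuver starts with zero position and velocity, so $\dot s$ is locally Lipschitz and the solution is admissible. ∎

### A.6 Proof of Theorem 2

Put $N=m/k$. We take $W$ to be block diagonal, with $k$ copies of a column $w(t)\in\mathbb R^N$. Maneuvers can be chosen block by block, with the same $M$ and $\beta$, so it suffices to treat $k=1$. In both constructions every derivative of $w$ is bounded, so the standing assumptions of Section 2.1 hold.

**(a) Analytic linkage.** We solve (11) by the moment method [15]. The frequencies have a linearly tapered density, an idea also used in root-exponential rational approximation [16].

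*The linkage.* Define

$$
\rho(\xi)=\frac{(L-h|\xi|)_+}{2\pi\lambda},\qquad\text{so that}\qquad\int_{\mathbb R}\rho=\frac{L^2}{2\pi\lambda h}=N.
$$

Choose $\xi_1<\dots<\xi_N$ by $\int_{-\infty}^{\xi_j}\rho=j-\frac12$, and put $a_j=N^{-1/2}e^{-h|\xi_j|}$. The frequencies are nonzero and occur in pairs $\pm\xi_j$. Let $w$ have the entries

$$
\sqrt2a_j\cos\xi_jt,\qquad\sqrt2a_j\sin\xi_jt\qquad(\xi_j>0).
$$

There is a constant unitary matrix $U$ with $Uw(t)=(a_je^{-i\xi_jt})_{j=1}^N$. Hence $|w(t)|\le1$ for $|\operatorname{Im}t|\le h$, and the coefficients are $h$-analytic. Also $|\dot w|\le1/h$ on the real line.

*The maneuvers.* Put $\beta=\lambda/(1+L)$ and $v_j=\lambda+i\xi_j$. Let $f_j$ be the inverse Laplace transform of

$$
Q_j(v)=\Big(\frac{v_j+2\lambda}{v+2\lambda}\Big)^3\prod_{l\ne j}\left(\frac{v-v_l}{v+\bar v_l+2\beta}\cdot\frac{v_j+\bar v_l+2\beta}{v_j-v_l}\right).
$$

Then $Q_j(v_j)=1$ and $Q_j(v_l)=0$ for $l\ne j$. The relative degree is three, so $f_j(0)=\dot f_j(0)=0$. Define

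$$
\sigma(\tau+t)=\operatorname{Re}\sum_{j=1}^N\frac{(Ud)_j\,e^{i\xi_j\tau}}{\lambda^2a_j}\,f_j(t). \tag{14}
$$

Multiplying the integral condition in (11) by $U$ shows that the complex sum satisfies it. Its real part does too, because $w$ and $d$ are real.

All poles of $Q_j$ lie to the left of the line $\operatorname{Re}v=-\beta$. On that line, each factor $(v-v_l)/(v+\bar v_l+2\beta)$ has modulus one, and $|v+2\lambda|^2\ge\lambda^2+(\operatorname{Im}v)^2$. Inverting $Q_j$ and $vQ_j$ along the line, and using $|\xi_j|\le L/h$, gives

$$
|f_j(t)|+|\dot f_j(t)|\le C(1+L)^3e^{E_j}e^{-\beta t}, \tag{15}
$$

where

$$
E_j=\sum_{l\ne j}\phi(\xi_l-\xi_j),\qquad
\phi(\xi)=\tfrac12\log\Big(1+\frac{4(\lambda+\beta)^2}{\xi^2}\Big).
$$

*The estimate of $E_j$.* The function $\phi$ decreases in $|\xi|$, and $\rho$ has mass one between consecutive frequencies. Compare each term of $E_j$ with the integral over the adjacent interval on the side of $\xi_j$. These intervals are disjoint, so

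$$
E_j\le\int\phi(\xi-\xi_j)\rho(\xi)\,d\xi .
$$

We have $\int\phi=2\pi(\lambda+\beta)$ and $|\xi|\phi(\xi)\le C/(1+|\xi|)$. The density $\rho$ is Lipschitz with constant $h/(2\pi\lambda)$ and is supported in $|\xi|\le L/h$. Therefore

$$
\begin{aligned}
E_j&\le2\pi(\lambda+\beta)\rho(\xi_j)+\frac h{2\pi\lambda}\int_{|\xi|\le2L/h}|\xi|\phi(\xi)\,d\xi\\
&\le L-h|\xi_j|+1+C\log(2+L).
\end{aligned}
$$

The term $-h|\xi_j|$ cancels the exponential factor in $1/a_j$. Since $N=L^2/(2\pi\lambda h)$, equations (14) and (15) give (11) with $M\le C(1+L)^Ce^L$. Lemma 4 proves (a).

**(b) Smooth linkage.** We use the following form of Kashin's theorem [17]. There is an absolute constant $c_0>0$ such that each $\mathbb R^N$ has two orthonormal bases, listed together as $\kappa_1,\dots,\kappa_{2N}$, with

$$
\sum_{i=1}^{2N}|a^T\kappa_i|\ge c_0\sqrt N\,|a|\qquad\text{for all }a\in\mathbb R^N.
$$

The left-hand side is the support function of $\{\sum_i\alpha_i\kappa_i:|\alpha_i|\le1\}$. This set therefore contains the ball of radius $c_0\sqrt N$. Hence, as in [18], every $d$ has a representation

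$$
d=\sum_i\alpha_i\kappa_i,\qquad|\alpha_i|\le\frac{|d|}{c_0\sqrt N}.
$$

Fix a nonzero real $\chi\in C_c^\infty(0,1)$ with $|\chi^{(j)}|\le1$ for $0\le j\le r+1$. Put $\chi_i(t)=\chi(2Nt-i+1)$. These functions have disjoint supports in $(0,1)$. Let $w$ be the $1$-periodic function with

$$
w(t)=(2N)^{-r}\sum_{i=1}^{2N}\chi_i(t)\kappa_i\qquad(0\le t\le1).
$$

Then $|w^{(j)}|\le1$ for $j\le r$, so the coefficients are $r$-smooth. Also $|\dot w|\le2N$.

Given $\tau$ and $d$, let $\tau'=\lceil\tau\rceil$ and define

$$
\sigma(t)=\sum_i\frac{\alpha_i}{\gamma_i}\chi_i(t-\tau'),\qquad
\gamma_i=\lambda^2(2N)^{-r}\int e^{-\lambda(t-\tau)}\chi_i(t-\tau')^2dt .
$$

The integral condition in (11) holds by construction. The support of $\sigma$ lies in $(\tau,\tau+2)$, and $\gamma_i\ge cN^{-r-1}$. Consequently,

$$
|\sigma|\le CN^{r+1/2}|d|,\qquad|\dot\sigma|+|\dot w\sigma|\le CN^{r+3/2}|d|.
$$

Thus (11) holds with $\beta=\lambda$ and $M\le CN^{r+3/2}$. Lemma 4 proves (b). ∎
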